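# Geodesic Convexity in Any Metric Forces Group Symmetry in non-Gaussian Covariance Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soloveychik and Wiesel showed that group symmetry constraints preserve the geodesic convexity of robust covariance estimation. We determine how far this approach extends when the linear constraint is arbitrary and the geometry may be tailored to it. For a heavy-tailed model, suppose that some Riemannian metric, or even some affine connection, makes the negative log-likelihood convex for all samples. We prove that a triangular matrix group must then act transitively on the feasible covariances. For the generalized Gaussian distribution with shape $1/2\le\beta<1$, the possible constraints are exactly Ishi's matrix realizations of homogeneous cones. For $\beta<1/2$, and for the Tyler and Student likelihoods, they are exactly the Jordan algebras. A proper complex example shows that the theorem fails at the Gaussian value $\beta=1$. For $1/2\le\beta<1$, the same example has no spurious critical points, yet no geometry makes it convex for all samples.

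## I. Introduction

Robust covariance estimators minimize non-convex functions. Many of these functions are convex along the geodesics of the affine-invariant metric on positive definite matrices [3]–[5]. Soloveychik and Wiesel [1] proved that the matrices fixed by a group of orthogonal conjugations form a geodesically convex ($g$-convex) set, so these linear constraints can be imposed without losing convexity. The resulting estimator was analyzed in [2]. Other linear constraints are usually handled by local methods [6].

The affine-invariant metric is only one choice. Zhang, Wiesel and Greco [4] used Cholesky coordinates to convexify generalized Gaussian estimation with a chordal inverse covariance when $\beta\ge1/2$. One may therefore hope to extend [1] by designing a geometry for each constraint. Excluding all geometries at once is difficult. The usual obstruction is a local minimum that is not global [7], and further criteria for a single function are given in [8].

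The relevant algebraic structures are familiar from Gaussian theory. Jordan algebras describe the models that are linear in both the covariance and its inverse [9]. Homogeneous cones [10], [11] give a larger class with explicit estimates [12]. Many other linear models have multimodal likelihoods [13], [14]. These results do not say which models can be made convex.

Our main result answers this question for all linear constraints on the covariance, in every dimension, for the heavy-tailed likelihoods of [1]. No symmetry is assumed. A transitive group comes out of the proof.

Section II derives a pointwise consequence of convexity. Section III states the classification, and Section IV proves its main part. Section V gives examples and shows that heavy tails are needed.

## II. Geodesic Convexity

A *structure* is a linear space $V$ of real symmetric $p\times p$ matrices that contains a positive definite matrix. Its positive definite elements form the cone $V_+$. A *copy* of $V$ is a space $gVg^T$ with $g$ invertible. A copy is *normalized* if it contains $I$. We write $\langle A,B\rangle=\operatorname{tr}A^TB$ and use the corresponding norm. A *scalar* matrix is a multiple of the identity.

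For nonzero samples $x_1,\dots,x_n$, consider

$$L(Q)=\frac1n\sum_{i=1}^n\rho(x_i^TQ^{-1}x_i)+\log\det Q,\qquad \rho\in C^2(0,\infty).$$

The main examples are:

- the multivariate generalized Gaussian distribution (MGGD), $\rho(s)=s^\beta$;
- Tyler's likelihood, $\rho(s)=p\log s$;
- Student's likelihood, $\rho(s)=(\kappa+p)\log(\kappa+s)$ with $\kappa>0$.

By [4, Theorem 1], each is convex along the standard geodesics

$$Q_t=Q_0^{1/2}\big(Q_0^{-1/2}Q_1Q_0^{-1/2}\big)^tQ_0^{1/2}.\tag{1}$$

**Definition 1.** A structure $V$ is *convexifiable* for $\rho$ if there are an affine connection on $V_+$ and a sample size $n$ such that, for every sample of that size, $L$ is convex along every geodesic.

This covers every smooth Riemannian metric and every smooth reparametrization that does not depend on the data.

**Definition 2.** Let $\theta>0$. A structure is *$\theta$-good* if each normalized copy $U$ has a homogeneous quadratic map $G$, with symmetric matrix values, such that for all $X\in U$ and all unit vectors $u$,

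$$X^2-G(X)\in U,\qquad \operatorname{tr}G(X)\le\tfrac12\operatorname{tr}X^2,\qquad u^TG(X)u\ge\theta\,(u^TXu)^2.\tag{2}$$

**Proposition 1.** Suppose that $s\rho'(s)=p$ and $\rho''(s)<0$ for some $s>0$. Then every convexifiable structure is $\theta$-good with $\theta=-s^2\rho''(s)/(2p)$. For the MGGD with $\beta<1$, this gives $\theta=(1-\beta)/2$. For the Tyler and Student likelihoods one may take $\theta=1/2$.

*Proof.* Convexifiability passes to copies. In a normalized copy $U$, the geodesic through $I$ with velocity $X$ is $Q_t=I+tX+t^2W(X)+o(t^2)$, where $W:U\to U$ is quadratic. Put $G_0=X^2-W(X)$ and $c=\frac12\operatorname{tr}X^2-\operatorname{tr}G_0$. To second order,

$$Q_t^{-1}=I-tX+t^2G_0,\qquad \log\det Q_t=t\operatorname{tr}X+ct^2.$$

Take all samples equal to $\sqrt s\,u$. Convexity gives

$$s\rho'(s)\,u^TG_0u+\tfrac12s^2\rho''(s)(u^TXu)^2+c\ge0.\tag{3}$$

Hence $G=G_0+(c/p)I$ satisfies (2). In the Student case, letting $s\to0$ in (3) gives $c\ge0$, and letting $s\to\infty$ then gives (2) with $\theta=1/2$. ∎

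Call $S\succeq0$ *admissible* for a normalized $U$ if $S-I\perp U$, and set

$$h_S(X)=2\operatorname{tr}SX^2-\operatorname{tr}X^2 .$$

By (2), $h_S(X)\ge2\operatorname{tr}SG(X)\ge0$ on $U$. In particular,

$$h_S(X)=0\ \Longrightarrow\ G(X)S=0\ \text{ and }\ \operatorname{tr}S(XZ+ZX)=\operatorname{tr}XZ\ \text{ for all }Z\in U.\tag{4}$$

The second conclusion holds because a zero of a nonnegative quadratic form lies in its kernel.

## III. Matrix Group Symmetry

Split $\mathbb R^p=R_1\oplus\dots\oplus R_r$ into coordinate blocks, with dimensions $p_i$ and projections $P_i$. For an off-diagonal block $b$, let $\hat b$ be the symmetric matrix whose only nonzero blocks are $b$ and $b^T$.

**Definition 3.** A structure is *graded* if it consists of all symmetric matrices with scalar diagonal blocks and with $(l,k)$ block in a prescribed space $V_{lk}=V_{kl}^T$. It is *triangular* if, in addition,

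- **(T1)** $bb^T$ is scalar for $b\in V_{lk}$ and $k<l$;
- **(T2)** $V_{lk}V_{ki}\subset V_{li}$ for distinct $i,k<l$.

These are Ishi's axioms. Every homogeneous convex cone is linearly isomorphic to $V_+$ for such a $V$ [11]. The next proposition combines the known group action with the Cholesky argument of [4].

**Proposition 2.** Let $V$ be triangular. Let $\mathcal T$ consist of the block lower triangular matrices with positive scalar diagonal blocks and with $(l,k)$ block in $V_{lk}$. Then $\mathcal T$ is a group acting transitively on $V_+$ by $Q\mapsto TQT^T$. For the MGGD with $\beta\ge1/2$, the function $L$ is convex in the global coordinate $W\in\mathcal T$ defined by $Q^{-1}=W^TW$.

*Proof.* By (T2), the span of $\mathcal T$ is an algebra, so $\mathcal T$ is a group. We show by induction on $r$ that $V_+=\{TT^T:T\in\mathcal T\}$.

The row space $B=\bigoplus_{k<r}V_{rk}$ is invariant under right multiplication by $T_1$ and $T_1^T$, for every $T_1$ in the group of the first $r-1$ blocks. Also, $bb^T$ is scalar for $b\in B$. Thus, if $Q\in V_+$ has leading part $T_1T_1^T$ and last row $(b,aI)$, its Cholesky factor has last row $(bT_1^{-T},\tau I)$ with $bT_1^{-T}\in B$. The reverse inclusion follows from the same two properties of $B$.

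Finally, $\mathcal T$ is a convex set, and $L=\frac1n\sum_i\|Wx_i\|^{2\beta}-2\sum_{a=1}^p\log W_{aa}$. ∎

Our main result is the converse.

**Theorem 1.** Every $\theta$-good structure has a triangular copy. In particular, if $\rho''(s)<0$ at some solution of $s\rho'(s)=p$, then a group of congruences acts transitively on the cone of every convexifiable structure.

The proof occupies Section IV. We first deduce the classification. A *Jordan algebra* here is a normalized structure closed under squaring.

**Theorem 2.** Let $V$ be any structure.

(a) For the MGGD with $1/2\le\beta<1$, the structure $V$ is convexifiable if and only if it has a triangular copy. A flat metric then suffices.

(b) For the MGGD with $0<\beta<1/2$, and for the Tyler and Student likelihoods, $V$ is convexifiable if and only if some copy is a Jordan algebra. The standard geodesics (1) then suffice.

We use the following standard fact.

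**Lemma 1.** Let $T\succeq0$ satisfy $TA\ne0$ for every nonzero $A\succeq0$ in $V$. Then, for some $Q\in V_+$, the matrix $Q^{1/2}TQ^{1/2}$ is admissible for $Q^{-1/2}VQ^{-1/2}$.

*Proof.* The function $\operatorname{tr}TQ-\log\det Q$ is coercive on $V_+$. At its minimizer, $T-Q^{-1}\perp V$. ∎

*Proof of Theorem 2.* Part (a) follows from Theorem 1 and Propositions 1 and 2.

A Jordan algebra is closed under polynomials and under $(A,B)\mapsto ABA$. It therefore contains the geodesics (1), which proves sufficiency in (b).

For necessity, we may assume that $V$ is triangular and $\theta$-good with $\theta>1/4$. Fix $l$, let $J$ be the structure obtained by deleting block $l$, and let $0\ne b\in\bigoplus_{k\ne l}V_{lk}$. We claim that $\operatorname{ran}b^T$ contains the range of a nonzero positive semidefinite element of $J$.

Suppose not, and apply Lemma 1 to $J$ and the projection onto $\ker b$. After a congruence on $R_l^\perp$, there is an $S_0$ admissible for $J$ with $bS_0=0$. For $S=I_{R_l}\oplus S_0$ we have $h_S(\hat b)=0$, so $G(\hat b)$ vanishes on $R_l$ by (4). Let $x,v$ be unit singular vectors of $b$, with $bx=\sigma v$. Use (2) with $u$ proportional to $v+tx$, and let $t\to0$. This gives $x^TG(\hat b)x\ge4\theta\sigma^2$. Summing over the singular vectors,

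$$\operatorname{tr}G(\hat b)\ge4\theta\|b\|^2>\tfrac12\operatorname{tr}\hat b^2,$$

contrary to (2). The claim follows.

The claim shows that every nonzero $b\in V_{lk}$ is injective. The same holds for $b^T$, so $b$ is a multiple of an orthogonal matrix by (T1). Next take $b=(b_1,b_2)$ with $b_1\in V_{lj}$ and $b_2\in V_{lk}$ orthogonal matrices. The claim gives a nonzero element $b^TMb$ of $J$. Its diagonal blocks are scalar, so $M$ is scalar and $b_1^Tb_2\in V_{jk}$. Hence $V_{jl}V_{lk}\subset V_{jk}$ for all distinct indices, and $V$ is closed under squaring. ∎

## IV. Proof of the Main Theorem

Fix $\theta>0$, and write "good" for "$\theta$-good". We first show that a good structure has a triangular limit. We then show that the structure is a copy of this limit. Rescaling a cone at a boundary point goes back to Benzécri [15], and passing to leading terms is the usual Gröbner degeneration.

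### A. Basic properties

**Lemma 2.** Goodness passes to:

(a) limits of subspaces, provided the limit contains a positive definite matrix;

(b) the fixed subspace of a finite group of congruences that preserves the structure;

(c) each summand of a block diagonal direct sum.

*Proof.* (a) After congruences, we may assume that the limit and all terms of the sequence are normalized. Compose the maps $G$ with the orthogonal projections onto their domains. The resulting maps are uniformly bounded by (2), and a subsequential limit satisfies (2).

(b) In a copy whose fixed subspace contains $I$, the group is orthogonal. For a fixed element $X$, average $gG(X)g^T$ over the group.

(c) Take the corresponding diagonal block of $G(X\oplus0)$. ∎

**Lemma 3.** Let $V$ be good.

(a) The range of every nonzero $X\in V$ contains the range of a nonzero $A\succeq0$ in $V$.

(b) If some $X\in V$ has exactly $k\ge1$ positive eigenvalues, then $V$ contains a nonzero $A\succeq0$ of rank at most $k$.

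(c) Let $A$ have least rank among the nonzero positive semidefinite elements of $V$. Then $Q^{-1/2}AQ^{-1/2}$ is a multiple of a projection for every $Q\in V_+$.

*Proof.* (a) Otherwise Lemma 1 applies to the projection onto $\ker X$. In the resulting copy $SX=0$, so $h_S(X)<0$.

(b) Choose $X$ of least rank among the elements with exactly $k$ positive eigenvalues, and take $A$ from (a). Suppose that $X+tA$ becomes singular on $\operatorname{ran}X$ at a first $t>0$. By monotonicity and continuity it still has exactly $k$ positive eigenvalues there, contradicting minimality. So the inertia is constant for $t\ge0$. Large $t$ gives $\operatorname{rank}A\le k$.

(c) Take $Q=I$, and let $\lambda$ be the least positive eigenvalue of $A$. Then $A-\lambda I$ has fewer than $\operatorname{rank}A$ positive eigenvalues. By (b), it has none. ∎

**Lemma 4.** Suppose that a good structure $U$ consists of block diagonal matrices $X_1\oplus X_2$ and contains $0\oplus I$. Then $X_1\oplus X_2\in U$ implies $X_1\oplus0\in U$.

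*Proof.* The first blocks form a structure, which is spanned by the extreme rays of its positive semidefinite cone. Suppose that $A_1$ spans such a ray and $A_1\oplus0\notin U$. Choose $X=(-A_1)\oplus A_2\in U$ with $A_2\succeq0$ of least rank.

By Lemma 3(a) and extremality, $U$ contains a nonzero $A=tA_1\oplus A'\succeq0$ with $\operatorname{ran}A'\subset\operatorname{ran}A_2$. Our assumption gives $A'\ne0$. Take the largest $s$ with $A_2-sA'\succeq0$. Then $(X-sA)/(1+st)$ contradicts the choice of $A_2$. ∎

**Lemma 5.** Let $U$ be good and graded, and let $f\in U_{ji}$.

(a) If $f$ is not onto, then $f^Tf$ is scalar and $U_{lj}f\subset U_{li}$ for all $l\ne i,j$.

(b) If $f$ is onto, then $ff^T$ is scalar.

*Proof.* (a) Choose $S_j\succeq0$ on $R_j$ with trace $p_j$ and $S_jf=0$. For every small $N\perp U$ supported on $R_j^\perp$, the matrix $S=S_j\oplus(I+N)$ is admissible, and $h_S(\hat f)=2\langle N_{ii},f^Tf\rangle$. Both signs of $N$ are allowed, so this vanishes and $f^Tf$ is scalar. Now (4), with $Z=\hat z$ and $z\in U_{lj}$, gives $\langle N_{li},zf\rangle=0$. Thus $zf\in U_{li}$.

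(b) If $f$ is not injective, apply (a) to $f^T$. Otherwise $p_i=p_j$. The structure on $R_i\oplus R_j$ is good by Lemma 2, applied to sign changes of the other blocks. Its nonzero semidefinite elements have rank at least $p_j$. The matrix $\hat f-\sigma_{\min}(f)I$ has fewer than $p_j$ positive eigenvalues, hence none by Lemma 3(b). So all singular values of $f$ are equal. ∎

### B. A triangular limit

Give the blocks $(l,k)$ and $(k,l)$ the *degree* $3^l+3^k$. Distinct unordered pairs have distinct degrees, and every block in row $l$ has higher degree than all blocks with both indices below $l$. The *leading term* of a nonzero symmetric matrix is its nonzero part of highest degree. Let $\operatorname{in}(U)$ be the span of the leading terms of the elements of $U$. It has the same dimension as $U$.

**Lemma 6.** Every good structure has a copy $U$ and a block decomposition with $p_1\ge\dots\ge p_r$ such that $P_1,\dots,P_r\in U$ and $\operatorname{in}(U)$ is triangular.

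*Proof.* We use induction on $p$. Take $A$ as in Lemma 3(c). If $A$ is invertible, then $V=\mathbb RA$ and we are done. Otherwise choose $Q\in V_+$ minimizing

$$\dim\{X\in V:XQ^{-1}A=0\}.\tag{5}$$

Normalize so that $Q=I$ and $A=P$ is the projection onto the last coordinates. Put

$$B=\{PY(I-P):Y\in V\},\qquad J=\{C\in V:CP=0\}.$$

The space $J$ contains $I-P$, so it is a structure on $\ker P$.

By Lemma 3(c), $P(I+tY)^{-1}P\in\mathbb RP$ for $Y\in V$ and small $t$. Hence $PYP$ and $PY^2P$ are multiples of $P$, and $bb^T$ is scalar for every $b\in B$.

By minimality, the dimension (5) is constant near $I$. So each $C\in J$ extends to a smooth curve $X_t\in V$ with $X_t(I+tY)^{-1}P=0$. Differentiating gives $\dot X_0P=CYP$. Therefore $BJ\subset B$.

As $t\to\infty$, congruence by $tP+(I-P)$ carries $V$ to $\mathbb RP\oplus\hat B\oplus J$. By Lemma 2, with the reflection $2P-I$, the structure $J$ is good. Let $gJg^T$ be the copy supplied by induction. It contains the identity, so $C_0=(g^Tg)^{-1}\in J$, and hence $BC_0^{-1}=B$. It follows that congruence by $g\oplus I$ preserves the inclusion $BJ\subset B$. By polarization, it also preserves the fact that $bb^T$ is scalar.

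Call the new copy $U$, keep the names $B$ and $J$, and put $P_r=P$. Since $P_1,\dots,P_{r-1}\in J$, the space $B$ splits into blocks and is invariant under right multiplication by each block of each element of $J$. Thus $\operatorname{in}(U)=\mathbb RP\oplus\hat B\oplus\operatorname{in}(J)$ is triangular. Finally, $p_{r-1}\ge p_r$ because $P$ has least rank. ∎

### C. Rigidity along a pair of blocks

The next lemma is the core of the proof. We identify a map $\xi:R_l\to R_j$ with the matrix having this single block.

**Lemma 7.** Let $V^0$ be triangular, with blocks $V_{lk}$ and $p_1\ge\dots\ge p_r$. Fix $j<l$. Suppose that $U$ is good, that $\operatorname{in}(U)=V^0$, and that $U$ is invariant under rescaling each $R_i$ with $i\ne j,l$. Then $U=(I+\xi)V^0(I+\xi)^T$ for some $\xi:R_l\to R_j$.

*Proof.* Put $R'=R_l\oplus R_j$, in this order. By invariance, $U$ is the direct sum of a structure $U'$ on $R'$, of off-diagonal spaces $B_i$ of maps $R_i\to R'$, and of the remaining blocks of $V^0$. The structure $U'$ is good by Lemma 2. Congruences by $I+\xi$ form a group and preserve the hypotheses, so we may apply them freely.

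*Step 1: the structure $U'$.* Every element of $U'$ has a scalar $(l,l)$ block, and the elements supported on $R_j$ are the multiples of $P_j$. So nonzero semidefinite elements have rank at least $p_l$.

There is a positive semidefinite element of rank $p_l$ with nonzero $(l,l)$ block. To see this, take $Q\in U'_+$. If $p_l=p_j$, then $Q-tP_j$ is such an element for a suitable $t$, by Lemma 3(c). If $p_l<p_j$, apply Lemma 3(b) to $Q-tP_j$ with $t$ large. The element found is a multiple of some $(I+\xi)P_l(I+\xi)^T$. We may therefore assume $P_l\in U'$. Then

$$U'=\left\{\begin{pmatrix}aI&b\\ b^T&C\end{pmatrix}: C=cI+\chi(b),\ \ a,c\in\mathbb R,\ b\in V_{lj}\right\},$$

where $\chi$ is linear with traceless values.

By Lemma 3(c), $bC^{-1}b^T$ is scalar when $C\succ0$. By rationality, it is scalar whenever $C$ is invertible. Let $X\in U'$ be the element with $aI=bC^{-1}b^T$, and put $\eta=bC^{-1}$. An element $(a',b',c')$ of $U'$ with range in $\operatorname{ran}X$ satisfies

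$$a'I=\eta b'^T,\qquad b'=\eta\,(c'I+\chi(b')).$$

The solution space always contains $X$, and it is a line at $(b,c)=(0,1)$. Hence it is $\mathbb RX$ for all $(b,c)$ outside a proper algebraic subset. If $\chi\ne0$, we can choose such a pair with $C$, and thus $X$, indefinite. This contradicts Lemma 3(a). So $\chi=0$, and $U'$ agrees with $V^0$ on $R'$.

Writing $(b;f)$ for a block column, we now have

$$B_i=\{(b;\ \varphi_ib+v):b\in V_{li},\ v\in V_{ji}\}$$

for linear maps $\varphi_i:V_{li}\to V_{ji}^\perp$. It remains to remove these maps, so suppose that one is nonzero.

Rescaling $R_j$ multiplies all $\varphi_i$ by a common positive factor and changes nothing else. Let $(b,f)$ be a *singular pair*, that is,

$$\|b\|=\|f\|=1,\qquad \varphi_ib=\lambda f,\qquad \varphi_i^*f=\lambda b,\qquad \lambda>0.$$

Then

$$y=(b;\lambda f)\in B_i,\qquad \nu=(b;-f/\lambda)\perp B_i.$$

The test matrices $S$ below are written on $R'\oplus R_i$ and equal the identity elsewhere.

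*Step 2: $f$ is onto.* Suppose not. Letting the common factor tend to infinity gives a good graded structure. Its $(l,i)$ block is $\ker\varphi_i$, and its $(j,i)$ block is $V_{ji}+\operatorname{im}\varphi_i$. Lemma 5(a) gives $f^Tf=I/p_i$ and $V_{lj}f\subset\ker\varphi_i$. Since $b\perp\ker\varphi_i$, we obtain $bf^T\perp V_{lj}$.

Rescale so that $\lambda$ is large, and put $M=(I,\,-p_ibf^T/\lambda)$. Then $My=0$. Choose $S_j\succeq0$ supported on $R_j$, with $S_jf=0$ and trace $p_j-\|p_ibf^T/\lambda\|^2$. The matrix $S'=M^TM+S_j$ is admissible for $U'$, and $S'y=0$.

For every $S_i\succeq0$ of trace $p_i$, the inequality $h_{S'\oplus S_i}(\hat y)\ge0$ reads $\operatorname{tr}S_iy^Ty\ge\operatorname{tr}y^Ty$. Hence $y^Ty$ is scalar. It follows that $b^Tb=I/p_i$ and $M^Tb=\nu$. Therefore

$$S=\begin{pmatrix}S'&\nu\\ \nu^T&I\end{pmatrix}\succeq(M,b)^T(M,b)$$

is admissible. We have $h_S(\hat y)=0$ and $\operatorname{tr}\hat yP_l=0$, but $\operatorname{tr}S(\hat yP_l+P_l\hat y)=2$. This contradicts (4).

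*Step 3: $f=z^Tb$ for an orthogonal matrix $z$.* Lemma 5(b), applied in the same graded limit, gives $ff^T=I/p_j$. Also $p_i\ge p_j\ge p_l$. By (T1), $bb^T=I/p_l$; when $i>l$, this uses $p_i=p_l$. Rescale so that $\lambda=1$. Then

$$\nu y^T=\Delta+K,\qquad \Delta=\frac{P_l}{p_l}-\frac{P_j}{p_j},\qquad K=\begin{pmatrix}0&bf^T\\-fb^T&0\end{pmatrix}.$$

Put $s=\sqrt{p_i/2}$, $D=-2s\Delta$ and $X=D+\hat y$. The matrix $S=(I,s\nu)^T(I,s\nu)$ is admissible, and

$$h_S(X)=2\|D+s\nu y^T\|^2-\|D\|^2=2s^2\big(\|K\|^2-\|\Delta\|^2\big)=-2s^2\|b^Tb-f^Tf\|^2.$$

Thus $b^Tb=f^Tf$ and $h_S(X)=0$. Comparing ranks gives $p_l=p_j=:q$. The matrix $z=q\,bf^T$ is orthogonal, and $f=z^Tb$.

*Step 4: $z\in V_{lj}$.* Take an $(l,j)$ block $w\perp V_{lj}$, and put $\gamma=\langle w,bf^T\rangle$. For small $\varepsilon$, let $H=I+\varepsilon\hat w$ on $R'$, and set

$$S_\varepsilon=\begin{pmatrix}H&s_\varepsilon\nu\\ s_\varepsilon\nu^T&s_\varepsilon^2\nu^TH^{-1}\nu\end{pmatrix},\qquad s_\varepsilon=\Big(\frac{p_i}{\operatorname{tr}\nu^TH^{-1}\nu}\Big)^{1/2}.$$

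This matrix is admissible, and $s_\varepsilon=s(1-\varepsilon\gamma/2)+O(\varepsilon^2)$. The matrix $y^Ty$ is $2/q$ times the projection onto the row space of $\nu$. Hence

$$\operatorname{tr}S_\varepsilon X^2=\operatorname{tr}H(D^2+yy^T)-8ss_\varepsilon/q+2p_i/q.$$

The derivative at $\varepsilon=0$ is $2\gamma(1+p_i/q)$. It must vanish, since $h_{S_\varepsilon}(X)\ge0=h_{S_0}(X)$. So $\gamma=0$ for every $w$, as required.

*Step 5: $z$ is the same for all singular pairs of value $1$, over all $i$.* Apply (4) to the matrices of Step 3. A vector $u=(x;z^Tx)\in R'$ satisfies $\nu^Tu=0$. Thus $Su=u$ and $G(D+\hat y)u=0$. The pair $(-b,-f)$ likewise gives $G(D-\hat y)u=0$. Since $G$ is quadratic,

$$G(D+\hat y)+G(D-\hat y)=2G(D)+2G(\hat y).$$

All terms are positive semidefinite, and $D$ is a nonzero multiple of $P_l-P_j$. So $G(P_l-P_j)$ vanishes on the graph of $z^T$.

Suppose that two pairs give $z\ne z'$. By (T1), the square matrix $z-z'\in V_{lj}$ is invertible, so the two graphs span $R'$. Then $G(P_l-P_j)$ vanishes on $R_l$. This contradicts (2), because $\theta>0$.

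*Step 6: removing the maps $\varphi_i$.* Since $p_l=p_j$, property (T1) shows that congruence by $I+\xi$ preserves $U'$ whenever $\xi^T\in V_{lj}$. It adds to $\varphi_i$ the map $b\mapsto\operatorname{proj}_{V_{ji}^\perp}(\xi b)$. Choose such a $\xi$ minimizing $\max_i\|\varphi_i\|_{\rm op}$. The minimum is attained, being the distance from a point to a subspace.

If the minimum is positive, rescale it to $1$. By Steps 4 and 5, there is a single $z\in V_{lj}$ with $\varphi_ib=z^Tb$ on every singular subspace of value $1$. A further congruence with $\xi=-\varepsilon z^T$ changes all these singular values to $1-\varepsilon+O(\varepsilon^2)$, and the others stay below $1$. This contradicts minimality. So the minimum is zero, and the corresponding copy of $U$ is $V^0$. ∎

### D. Proof of Theorem 1

Take $U$ from Lemma 6. Put $V^0=\operatorname{in}(U)$, and let $\pi$ be the orthogonal projection onto $V^0$. All leading terms lie in $V^0$ and the dimensions agree. Hence

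$$U=\{X+\Phi(X):X\in V^0\},$$

where $\Phi:V^0\to(V^0)^\perp$ is linear and strictly lowers degrees.

Give the part of $\Phi$ that maps block $\{i,l\}$ to block $\{j,k\}$ the *weight* $\alpha=e_j+e_k-e_i-e_l\in\mathbb Z^r$. Write $\Phi=\sum_\alpha\Phi_\alpha$. Congruence by $\sum_ie^{t_i}P_i$ multiplies $\Phi_\alpha$ by $e^{\langle\alpha,t\rangle}$. Every weight that occurs has positive *drop* $-\sum_i3^i\alpha_i$.

For $j<l$ and $\xi:R_l\to R_j$, define

$$\partial\xi(X)=(1-\pi)(\xi X+X\xi^T),\qquad X\in V^0.$$

Congruence by $I+\xi$ preserves $\operatorname{in}(U)$. It adds $\partial\xi$ to $\Phi_{e_j-e_l}$, and otherwise changes only components of larger drop. Treating the pairs $j<l$ in order of increasing drop, we can arrange that

$$\Phi_{e_j-e_l}\perp\partial\xi\quad\text{for all }j<l\text{ and all }\xi:R_l\to R_j.\tag{6}$$

We claim that now $\Phi=0$. Otherwise its weights generate a nonzero pointed polyhedral cone. Choose an extreme ray, and a vector $t$ such that $\langle\alpha,t\rangle$ is zero on this ray and negative for the other weights. Rescale along large multiples of $t$. In the limit we obtain the graph $U^*$ of the nonzero map $\Phi^*=\sum_{\alpha\in\text{ray}}\Phi_\alpha$.

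Copies of $U^*$ converge to $V^0$, so $U^*$ contains a positive definite matrix. It is therefore good by Lemma 2(a). There are two cases.

*The ray is spanned by some $e_j-e_l$.* Then $j<l$, and $U^*$ satisfies the hypotheses of Lemma 7. So $U^*=(I+\xi)V^0(I+\xi)^T$, which gives $\Phi_{e_j-e_l}=\partial\xi$. By (6), $\partial\xi=0$. Thus $X\mapsto\xi X+X\xi^T$ preserves $V^0$. So does its exponential, which is congruence by $I+\xi$. Hence $U^*=V^0$, a contradiction.

*The ray is not of this form.* Then it contains a single weight $e_j+e_k-e_i-e_l$, with $\{j,k\}\cap\{i,l\}=\emptyset$. The map $\Phi^*$ sends block $\{i,l\}$ to block $\{j,k\}$ and vanishes on all other blocks. The block sign changes with $\epsilon_i=\epsilon_l$ and $\epsilon_j=\epsilon_k$ preserve $U^*$. Their fixed subspace has a direct summand on $(R_i+R_l)\oplus(R_j+R_k)$ that satisfies the hypotheses of Lemma 4. That lemma gives $X\in U^*$ for every $X$ in block $\{i,l\}$ of $V^0$. So $\Phi^*=0$, again a contradiction.

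Therefore $U=V^0$ is a triangular copy of $V$. The second assertion follows from Propositions 1 and 2. ∎

## V. Examples and Applications

### A. Circulant, persymmetric and sparse

The symmetric matrices that commute with a group are closed under squaring. So the circulant, persymmetric and proper structures of [1] all fall under Theorem 2(b).

The $3\times3$ structure defined by $Q_{12}=0$ is triangular. It contains $I$ and is not closed under squaring, so no copy of it is a Jordan algebra. For the MGGD it is convexifiable exactly when $\beta\ge1/2$. The two classes in Theorem 2 are thus different.

### B. Toeplitz

For $p\ge3$, consider the indefinite Toeplitz matrix $X_{ab}=\cosh(a-b)$. A symmetric matrix with range in $\operatorname{ran}X$ has entries $c_1e^{a+b}+c_2e^{-a-b}+c_3X_{ab}$. A constant diagonal forces $c_1=c_2=0$, so the conclusion of Lemma 3(a) fails. Hence no geometry extends the circulant result of [1] to Toeplitz matrices, for any loss covered by Theorem 1. In the Gaussian case, multiple local optima for this structure appear in [14].

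### C. Proper complex

Let $V$ consist of the Hermitian $3\times3$ matrices whose entries $Q_{13}$ and $Q_{23}$ are real. As in [1], we regard it as a real structure with $p=6$. Traces below are complex traces, which are half the real ones.

**Theorem 3.** For this structure and the MGGD:

(a) if $\beta\ge1/2$, then for every sample, every critical point of $L$ on $V_+$ is a global minimum;

(b) if $\beta<1$, then $V$ is not convexifiable, and in particular it has no triangular copy;

(c) if $\beta\ge1$, then $V$ is convexifiable.

*Proof.* The space $V$ is preserved by real changes of the first two coordinates, and by adding real multiples of the third coordinate to them.

(a) Take any $Q,Q'\in V_+$. A shear makes $Q_{13}=Q_{23}=0$, and a rotation then makes $Q'_{23}=0$. Both points now lie in the substructure with zero $(2,3)$ entry, which is triangular in the order $2,3,1$. By Proposition 2, they are joined by a smooth curve along which $L$ is convex. This proves (a).

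(b) Suppose that $G$ satisfies (2) with $\theta>0$. Let $D=\left(\begin{smallmatrix}0&-\mathrm i\\ \mathrm i&0\end{smallmatrix}\right)$. For a real unit vector $v\in\mathbb R^2$, put

$$S_\pm=\begin{pmatrix}I&\pm Dv\\ \pm(Dv)^*&1\end{pmatrix},\qquad X_\pm=\begin{pmatrix}D&\mp v\\ \mp v^T&0\end{pmatrix}.$$

Each $S_\pm$ is admissible and fixes $\mathbb Cv\oplus0$ pointwise, and $h_{S_\pm}(X_\pm)=0$. As in Step 5, $G(D\oplus0)$ vanishes on $\mathbb Cv\oplus0$. Since $v$ is arbitrary, it vanishes on $\mathbb C^2\oplus0$, contrary to (2). Propositions 1 and 2 now give (b).

(c) A real congruence preserving $V$, and depending smoothly on $Q\in V_+$, brings $Q$ to $(I+cD)\oplus1$ with $|c|<1$. Diagonalize $D$ and normalize. With $a=\sqrt{(1-c)/2}$ and $b=\sqrt{(1+c)/2}$, the resulting copy is the kernel of $\ell(Y)=bY_{13}-a\overline{Y_{23}}$ on Hermitian matrices. Its elements are

$$X=\begin{pmatrix}\tau+d&\delta&aw\\ \bar\delta&\tau-d&b\bar w\\ a\bar w&bw&t\end{pmatrix},\qquad \tau,d,t\in\mathbb R,\quad \delta,w\in\mathbb C.$$

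For $c>-1/2$, define the quadratic map $G_0(X)=g_1g_1^*+g_2g_2^*\succeq0$ by

$$g_1=\Big(\delta,\ -\frac{cd}{2b^2},\ \frac{cw}{b}\Big)^T,\qquad g_2=\frac{\sqrt{1+2c}}{b}\Big(abw,\ -a^2\bar w,\ \frac d{2b}\Big)^T.$$

Using $(1+c)^2=4b^4$ and $c^2+(1+2c)a^2=b^2$, we find

$$\ell(G_0)=2ab\,dw+c\,\delta\bar w=\ell(X^2),\qquad \operatorname{tr}G_0=d^2+|\delta|^2+|w|^2\le\tfrac12\operatorname{tr}X^2.$$

Thus $W(X)=X^2-G_0(X)$ lies in the copy. Transport it back to $Q$. The equation $\ddot Q=2W_Q(\dot Q)$ defines a smooth connection on the region $c>-1/2$. For $\beta\ge1$, all three terms in (3) are nonnegative, so every $L$ is convex along its geodesics.

Complex conjugation gives such a connection on the region $c<1/2$. The covariant Hessian depends affinely on the connection, so a partition of unity joins the two. ∎

Parts (a) and (b) show that Theorem 1 cannot be proved by exhibiting spurious local minima. Part (c) shows that the hypothesis $\rho''(s)<0$ cannot be weakened to $\rho''(s)\le0$, and that the range $\beta<1$ in Theorem 2 is optimal. We do not claim that the connection in (c) comes from a Riemannian metric, and we do not classify the convexifiable structures for $\beta\ge1$.
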